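# Change Points of Conditional Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional functional graphical model lets the graph of a multivariate Gaussian random function depend on an external variable, with the conditional covariances lying in a reproducing kernel Hilbert space. For the Gaussian and polynomial kernels these covariances are analytic, so in finite dimensions the graph would be constant outside a finite set. In this article, we ask whether the functional graph can change at all. We show that the answer depends on the eigenvalues $\lambda_a$ of the pooled covariance operator. The critical decay is $\exp(-ca/\log\log a)$ for a polynomial kernel, and $\exp\{-\exp(c\sqrt{a/\log a})\}$ for the Gaussian kernel. Under faster decay, the graph is almost everywhere constant. At the critical decay, it has finitely many change points, and we determine their largest possible number up to an absolute factor. If any slower decay is allowed, the edges among all nodes but one can be present on arbitrarily prescribed open sets. Such changes occur even when the random functions are linear in the external variable, and they can be recovered from data.

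**Keywords:** Conditional precision operator; Eigenvalue decay; Graphical model; Quasi-analyticity; Reproducing kernel Hilbert space

## 1. Introduction

Functional graphical models describe conditional independence among random functions, such as the signals of different brain regions. Lee, Ji, Li, Constable, and Zhao (2023) allowed the graph $E^y$ to depend on the value $y$ of an external variable, such as age. They identified $E^y$ with the support of a conditional precision operator (CPO). To estimate it, they assumed that the conditional covariances belong to a reproducing kernel Hilbert space (RKHS) of functions of $y$. Their simulations use the Gaussian kernel.

Our motivation is a tension between these two ingredients. Every function in the Gaussian RKHS is analytic. For a random vector, Cramer's rule then makes each entry of the precision matrix analytic, so an edge that is absent over some range of ages is absent at every age. The same holds for any fixed finite truncation of the random functions. A covariance operator, however, has no bounded inverse, and the argument does not extend to it. We therefore ask which paths $y\mapsto E^y$ the model can produce.

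The first line of related work concerns covariate-dependent functional graphs. Mapelli et al. (2026) took the nodewise regression operators to be linear in the covariates, and Zhang et al. (2026) extended the CPO to Cox processes. These works address estimation rather than the set of possible paths. The principle that a conditional independence holds either throughout an analytic family or only on a null set underlies the results on typical faithfulness (Spirtes, Glymour, and Scheines 1993; Meek 1995). Boeken, Forré, and Mooij (2024) extended it to conditional exponential families. We determine how far it extends to Gaussian random functions.

The second line is rational approximation. Gonchar (1967, 1971) showed that a function approximable at a geometric rate by rational functions cannot vanish on a set of positive measure unless it vanishes identically. Combined with Proposition 2 below, this would cover polynomial kernels with exponentially decaying eigenvalues. That is short of the critical rate, and it gives no count of change points. Our upper bound uses the length–area method, in the spirit of the condenser estimates of Gonchar (1969). Our construction uses the geometrically spaced factors of Newman (1964).

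Our main contribution is an index $\tau$, computed from the pooled eigenvalues, that governs the number of change points. Every model has at most $C_0\tau$ of them, where $C_0$ is an absolute constant. Conversely, $J$ changes can be placed at arbitrary positions with $\tau\le C_0J$. We also characterize the paths that can occur on a proper subset of the nodes: they are exactly those in which each edge is present on an open set.

Section 2 defines the model, and Section 3 develops the linear operators. Section 4 states the main results, and Section 5 treats estimation. All proofs are in the appendix.

## 2. Model

Let $\Omega_X$ be the product of infinite-dimensional separable Hilbert spaces $\Omega_{X_1},\dots,\Omega_{X_p}$. Let $X=(X_1,\dots,X_p)$ take values in $\Omega_X$, and let $Y$ take values in $\Omega_Y=[-1,1]$. The conditional graph is defined by
$$(i,j)\notin E^y\iff X_i\perp\!\!\!\perp X_j\mid [X_{-(i,j)},Y=y].$$
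Write $\Sigma^y=E(X\otimes X\mid Y=y)$ for the conditional covariance operator, and $D^y$ for its block diagonal part. Write $\Sigma=E(X\otimes X)$ for the pooled covariance operator.

**Assumption 1.** $Y$ has a density that is bounded away from zero on $\Omega_Y$. For each $y$, the law of $X$ given $Y=y$ is centered Gaussian, and $\Sigma^y$ is injective. Moreover, $\sup_y\operatorname{tr}\Sigma^y<\infty$.

**Assumption 2.** For all $f,g\in\Omega_X$, the function $y\mapsto\langle f,\Sigma^yg\rangle$ belongs to the RKHS $\mathcal H_Y$ of a fixed kernel, which is one of
$$\text{(P)}\quad \kappa_Y(y,y')=(1+yy')^m,\ m\ge2;\qquad\qquad \text{(G)}\quad \kappa_Y(y,y')=e^{-\gamma(y-y')^2},\ \gamma>0.$$

**Assumption 3.** $\Sigma^y-D^y=D^yR^yD^y$, where $\sup_y\|R^y\|_{\rm HS}<\infty$.

We call a model *regular* if it satisfies Assumptions 1–3. Apart from the density of $Y$ and the choice of kernel, these conditions come from Assumptions 1–5 and Proposition 2 of Lee et al. (2023). In the eigenbasis of $D^y$, our Assumption 3 is their Assumption 4, with its constant independent of $y$. Case (P) says that $\Sigma^y$ is a polynomial of degree at most $m$. It includes the functional version of the quadratic covariance regression of Hoff and Niu (2012).

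An edge can disappear at an isolated value of $y$ even in finite dimensions. We do not count this as a change.

**Definition 1.** A point $y_0\in(-1,1)$ is a *change point* if there is no neighborhood of $y_0$ on which $E^y$ is almost everywhere constant.

**Definition 2.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $N(t)=\#\{a:\lambda_a>e^{-t}\}$. The *index* of the model is
$$\tau=\limsup_{t\to\infty}\frac{N(t)}{\nu(t)},\qquad 
\nu(t)=\begin{cases}m^{-1}\,t\log\log t&\text{under (P)},\\ (\log t)^2\log\log t&\text{under (G)}.\end{cases}$$

Given the kernel, the index depends only on the marginal law of $X$.

## 3. Linear Operators

The conditional correlation operator is $\mathfrak C^y=I+(D^y)^{1/2}R^y(D^y)^{1/2}$, and the CPO is $\mathfrak P^y=(\mathfrak C^y)^{-1}$. We work with a weighted version of the CPO,
$$T^y=(D^y)^{1/2}\,\mathfrak P^y\,(D^y)^{1/2}.$$

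**Proposition 1.** In a regular model, $\mathfrak P^y$ exists and is norm continuous in $y$. The operators $B^y=I-R^yT^y$ are uniformly bounded, and
$$\Sigma^yB^y=D^y,\qquad T^y=(B^y)^*\Sigma^yB^y .$$

Suppose a Gaussian law has an invertible correlation operator with Hilbert–Schmidt off-diagonal blocks. Then its missing edges are exactly the zero blocks of the inverse (Lee et al. 2023, Theorem 1; Waghmare, Masak, and Panaretos 2023). Since $D^y$ is injective, it follows that
$$(i,j)\notin E^y\iff T^y_{ij}=0. \tag{1}$$

The weighting is useful because $T^y$ can be approximated as accurately as $\Sigma^y$ itself.

**Proposition 2.** For each regular model there is a constant $C$ with the following property. If $\epsilon>0$, and $\tilde\Sigma$ and $\tilde D$ are self-adjoint with $\|\tilde\Sigma-\Sigma^y\|\le\epsilon$ and $\|\tilde D-D^y\|\le\epsilon$, then
$$\|\tilde D(\tilde\Sigma+2\epsilon I)^{-1}\tilde D-T^y\|\le C\epsilon .$$

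We next record three restrictions that hold regardless of the eigenvalues.

**Proposition 3.** In a regular model:

(i) Each set $\{y:(i,j)\in E^y\}$ is relatively open in $\Omega_Y$.

(ii) For each set $A$ of nodes, the set of $y$ at which no edge joins $A$ to its complement is either finite or all of $\Omega_Y$.

(iii) If $\Sigma^y$ is affine in $y$, there is no change point.

By (ii), the connected components are constant outside a finite set, so not every path of the whole graph is possible. By (iii), the restriction to $m\ge2$ loses nothing.

## 4. Change Points

### 4.1. Upper Bound

**Theorem 1.** There is an absolute constant $C_0$ such that every regular model has at most $C_0\tau$ change points.

The constant does not depend on $p$, $m$, $\gamma$, or the bounds in the assumptions. When $\tau<1/C_0$, there is a single graph $E^*$ with $E^y=E^*$ for almost every $y$. Proposition 3(i) then gives $E^y\subseteq E^*$ for every $y$.

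### 4.2. Attainable Paths

For the converse, we keep the graph connected by joining node $p$ to all other nodes. Let $p\ge3$. Choose any relatively open sets $U_{ij}\subseteq\Omega_Y$ for $i<j<p$, and put $U_{ip}=\Omega_Y$. We say a model *realizes* these sets if, for every $y$ and all $i<j$,
$$(i,j)\in E^y\iff y\in U_{ij}.$$

**Theorem 2.** Fix either kernel.

(i) Let $J=\sum_{i<j}\#\partial U_{ij}$, with boundaries taken relative to $\Omega_Y$. If $J<\infty$, the sets are realized by a regular model with $\tau\le C_0J$, where $C_0$ is an absolute constant.

(ii) Let $\omega(t)\to\infty$, however slowly. Arbitrary sets $U_{ij}$ are realized by a regular model with $N(t)\le\omega(t)\nu(t)$ for all large $t$.

(iii) Let $\delta>0$, and for $i<j<p$ let $\varrho_{ij}:\Omega_Y\to[0,1)$ be continuous and positive exactly on $U_{ij}$. In (ii), we can also arrange that the norm of the partial correlation operator of $X_i$ and $X_j$, given $X_{-(i,j)}$ and $Y=y$, is within $\delta$ of $\varrho_{ij}(y)$ for all $y$.

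We make a few remarks. First, part (iii) shows that the changing edges need not be weak. Second, under (G), the constructed models also satisfy the additional assumptions in the asymptotic theory of Lee et al. (2023); see Section A.4. Third, under (P) with $m=2$, they have the form
$$X_p=W_0+YW_1,\qquad (X_1,\dots,X_{p-1},W_0,W_1)\ \text{Gaussian and independent of }Y.$$
A linear effect of $Y$ on one node can thus drive the graph of the remaining nodes along any path permitted by Proposition 3(i).

The mechanism is the invertibility boundary of a moving average (Brockwell and Davis 1991). Let $\varepsilon_0,\varepsilon_1,\dots$ be independent standard normal variables, and let $\zeta_n=\varepsilon_n-\theta\varepsilon_{n-1}$. All covariances are polynomials in $\theta$, yet
$$\operatorname{var}(\varepsilon_0\mid\zeta_1,\zeta_2,\dots)=\max(1-\theta^2,0).$$
This example violates Assumption 3 at $|\theta|=1$. Our construction lets the coefficient vary along the sequence, which restores that assumption and reaches the critical decay.

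### 4.3. Critical Decay

Theorems 1 and 2 together show that the smallest index compatible with $J$ change points is of exact order $J$. To express the threshold through the eigenvalues, put
$$\lambda_a^*(c)=\exp\Big(-\frac{c\,m\,a}{\log\log a}\Big)\ \text{ under (P)},\qquad \lambda_a^*(c)=\exp\Big\{-\exp\Big(c\sqrt{a/\log a}\Big)\Big\}\ \text{ under (G)}.$$

**Corollary 1.** There are absolute constants $c_1>c_2>0$ such that no regular model with $\lambda_a=O\{\lambda_a^*(c_1)\}$ has a change point, while some regular model with $\lambda_a=O\{\lambda_a^*(c_2)\}$ has one.

Under (P), two familiar covariance functions fall on opposite sides of the threshold.

**Corollary 2.** Let $\Omega_{X_i}=L_2[0,1]$ for all $i$.

(i) Under (P), a regular model in which each $X_i$ has pooled covariance function $e^{-\gamma_T(s-s')^2}$ has no change point.

(ii) Under either kernel, any sets $U_{ij}$ as in Section 4.2 are realized by a regular model in which each $X_i$ has pooled covariance function $\min(s,s')$.

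We do not determine the best constants. Nor do we characterize the paths of the whole graph when no node is adjacent to all the others.

## 5. Estimation

No fixed truncation of $X$ has a change point, but the full path can still be recovered. Let $(X^k,Y^k)$, $k=1,\dots,n$, be an iid sample. Let $\hat\Sigma^y$ be the least squares fit of $X^k\otimes X^k$ by a polynomial in $Y^k$ of degree $\lceil\log n\rceil$, and let $\hat D^y$ be its block diagonal part. With $\epsilon_n=n^{-1/2}(\log n)^2$, define
$$\hat T^y=\hat D^y(\hat\Sigma^y+2\epsilon_nI)^{-1}\hat D^y,\qquad \hat E^y=\{(i,j):i\ne j,\ \|\hat T^y_{ij}\|>\epsilon_n\log n\}.$$
We set $\hat T^y=0$ if the inverse does not exist.

**Theorem 3.** For every regular model, $\sup_y\|\hat T^y-T^y\|=O_P(\epsilon_n)$. With probability tending to one, $\hat E^y\subseteq E^y$ for all $y$. Moreover, the Lebesgue measure of $\{y:\hat E^y\neq E^y\}$ tends to zero in probability.

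## Appendix: Proofs

Constants $C$ may depend on the model and may change between occurrences. The constants $C_1$ and $C_2$ are absolute. We write $|A|$ for the Lebesgue measure of a set $A$.

### A.1. Preliminaries

Under (G), the functions
$$e_d(y)=\{(2\gamma)^d/d!\}^{1/2}y^de^{-\gamma y^2},\qquad d\ge0,$$
form an orthonormal basis of $\mathcal H_Y$ (Steinwart, Hush, and Scovel 2006). Hence each $h\in\mathcal H_Y$ extends to an entire function with $|h(z)|\le\|h\|e^{2\gamma|z|^2}$.

The bilinear map $(f,g)\mapsto\langle f,\Sigma^{\cdot}g\rangle\in\mathcal H_Y$ is bounded, by the closed graph theorem and uniform boundedness. Thus $\Sigma^y$ extends to an entire operator function, with
$$\|\Sigma^z\|\le C(1+|z|)^m\ \text{ under (P)},\qquad \|\Sigma^z\|\le Ce^{2\gamma|z|^2}\ \text{ under (G)}. \tag{2}$$

For unit vectors $f$, the functions $\langle f,\Sigma^yf\rangle$ are nonnegative, uniformly bounded and uniformly Lipschitz. Integrating near the point where such a function is largest gives
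$$\sup_y\langle f,\Sigma^yf\rangle\le C\langle f,\Sigma f\rangle^{1/2}. \tag{3}$$

Let $\mathfrak g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $\Omega_Y$. It is at most $1$ on $|z|\le1$ and at most $3$ on $|z|\le7$. On the ellipse $\{\mathfrak g=L\}$ we have $|z|\le e^L$. Suppose $u$ is subharmonic, with $u\le\alpha$ on $\Omega_Y$ and $u\le\beta$ on this ellipse. The maximum principle gives
$$u\le(1-\mathfrak g/L)\alpha+(\mathfrak g/L)\beta\quad\text{on }\{\mathfrak g\le L\}. \tag{4}$$

### A.2. Proofs of Propositions 1–3

We drop the superscript $y$ where convenient.

*Proof of Proposition 1.* Note that $\Sigma^y=D^{1/2}\mathfrak CD^{1/2}$. If $\mathfrak Ch=0$, then $h=D^{1/2}f$ with $f=-RD^{1/2}h$. Hence $\Sigma^yf=0$, and so $h=0$. Since $\mathfrak C-I$ is compact, $\mathfrak C$ is invertible.

For each $\epsilon>0$, the operator $(D+\epsilon I)^{-1/2}(\Sigma^y-D)(D+\epsilon I)^{-1/2}$ is continuous in $y$. It converges uniformly to $\mathfrak C-I$ as $\epsilon\to0$, by Assumption 3 and the bound $\|D(D+\epsilon I)^{-1/2}-D^{1/2}\|\le\sqrt\epsilon$. Therefore $\mathfrak C^y$, $\mathfrak P^y$ and $T^y$ are continuous on the compact set $\Omega_Y$, and $B^y$ is uniformly bounded.

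Finally,
$$D^{1/2}B=D^{1/2}-(\mathfrak C-I)\mathfrak PD^{1/2}=\mathfrak PD^{1/2}.$$
This gives $\Sigma^yB=D$ and $DB=T$, and hence $B^*\Sigma^yB=T$. ∎

*Proof of Proposition 2.* Let $M=\sup_y\|B^y\|$ and $A=\tilde\Sigma+2\epsilon I$. Then $A\ge\epsilon I$ and $\|A-\Sigma^y\|\le3\epsilon$. By Proposition 1, $\tilde D=AB+H$ with $\|H\|\le(1+3M)\epsilon$. Therefore
$$\tilde DA^{-1}\tilde D-T=B^*(A-\Sigma^y)B+H^*B+B^*H+H^*A^{-1}H,$$
and each term has norm at most $C\epsilon$. ∎

*Proof of Proposition 3.* Part (i) follows from (1) and continuity.

For (ii), no edge leaves $A$ if and only if $\mathfrak P^y$ is block diagonal for the split $(A,A^c)$. This is equivalent to the same property of $\mathfrak C^y$, and hence to $\Sigma^y_{AA^c}=0$. The last operator is entire in $y$.

For (iii), put $S=(\Sigma^0)^{1/2}$. Positivity at $y=\pm1$ gives $\Sigma^y=S(I+yH)S$ with $H$ self-adjoint and $\|H\|\le1$. The operator $L^y=(I+yH)SB^y$ satisfies $SL^y=D^y$, so it is affine in $y$ because $S$ is injective. Thus $T^y=(L^y)^*(I+yH)^{-1}L^y$ is analytic on $(-1,1)$. ∎

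### A.3. Proof of Theorem 1

We may assume $\tau<\infty$. We first approximate $T^y$ by a ratio of entire functions with controlled growth.

**Lemma 1.** For all large $t$, there are an entire function $F_t$ that is positive on $\Omega_Y$, an entire operator function $G_t$, and a number $q(t)\ge0$, such that:

(a) $\sup_y\|G_t(y)/F_t(y)-T^y\|\le Ce^{-t}$;

(b) $|F_t(z)|+\|G_t(z)\|\le e^{tq(t)+Ct}\max_{\Omega_Y}F_t$ for $|z|\le7$;

(c) $K^{-1}\int_K^{2K}q(e^x)\,dx\le\{52\tau+o(1)\}\log K$ as $K\to\infty$.

*Proof.* Rescaling $X$ does not change $\tau$, so assume $\|\Sigma^y\|\le1$ on $\Omega_Y$. Let $\Pi$ be the projection onto the first $n_t=N(5t)$ eigenvectors of $\Sigma$. By (3), $\|(\Sigma^y)^{1/2}(I-\Pi)\|\le Ce^{-5t/4}$. Hence, for large $t$,
$$\sup_y\|\Sigma^y-\Pi\Sigma^y\Pi\|\le e^{-t}/2. \tag{5}$$
Define
$$F_t(z)=\det(I+e^t\Pi\Sigma^z\Pi),\qquad G_t(z)=F_t(z)\,D^z(\Pi\Sigma^z\Pi+e^{-t}I)^{-1}D^z .$$
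Both are entire, by Cramer's rule. Proposition 2 gives (a).

Let $\Delta_j(z)=\|\wedge^j\Sigma^z\|$ be the product of the $j$ largest singular values of $\Sigma^z$, with $\Delta_0=1$. The function $\log\Delta_j$ is subharmonic. Put
$$\delta_j=\max_{\Omega_Y}\Delta_j\le1,\qquad \Psi(t)=\max_{j\ge0}\,(j+t^{-1}\log\delta_j).$$
The function $\Psi$ is nondecreasing. By (5), $\delta_{j+1}\le e^{-t}\delta_j$ for $j\ge n_t$, so $0\le\Psi(t)\le n_t$.

Write $s_a(\cdot)$ for the $a$th singular value. For $y\in\Omega_Y$, Weyl's inequality and (5) give
$$1+e^ts_a(\Pi\Sigma^y\Pi)\ge\max\{1,e^ts_a(\Sigma^y)\}.$$
Consequently,
$$\max_{\Omega_Y}F_t\ge e^{t\Psi(t)}. \tag{6}$$
For complex $z$, both $|F_t(z)|$ and $\|F_t(z)(I+e^t\Pi\Sigma^z\Pi)^{-1}\|$ are at most
$$\prod_{a\le n_t}\{1+e^ts_a(\Sigma^z)\}\le2^{n_t}\max_{j\le n_t}e^{tj}\Delta_j(z). \tag{7}$$

Under (P), use (2) and let $L\to\infty$ in (4). This gives $\log\Delta_j(z)\le\log\delta_j+3mj$ for $|z|\le7$. By (6) and (7), part (b) holds with $q(t)=4mn_t/t$. Since $q(t)\le\{20\tau+o(1)\}\log\log t$, part (c) follows.

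Under (G), take $L=(\log t)/4$ in (4), and put $\theta=12/\log t$. For $|z|\le7$,
$$tj+\log\Delta_j(z)\le tj+(1-\theta)\log\delta_j+Cj\sqrt t\le t\,\Psi\Big(\frac t{1-\theta}\Big)+Cj\sqrt t .$$
Here $n_t\sqrt t=o(t)$, because $\tau<\infty$. Thus (b) holds with $q(t)=\Psi\{t/(1-\theta)\}-\Psi(t)$.

For large $K$ and $x\ge K$, we have $q(e^x)\le\Psi(e^{x+13/K})-\Psi(e^x)$. The integral of this difference telescopes, so
$$\int_K^{2K}q(e^x)\,dx\le\frac{13}K\Psi(e^{2K+1})\le\frac{13}KN(5e^{2K+1})\le\{52\tau+o(1)\}K\log K .$$
This proves (c). ∎

The next lemma limits how abruptly such a ratio can pass between two levels.

**Lemma 2.** Let $F$ and $G$ be entire functions, where $F$ has no zero in $\Omega_Y$. Suppose $|F|+|G|\le e^M\max_{\Omega_Y}|F|$ on $|z|\le7$. Let $t>0$, and let $A,B\subseteq\Omega_Y$ be measurable sets with $|G/F|\le e^{-5t/6}$ on $A$ and $|G/F|\ge e^{-2t/3}$ on $B$. Then
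$$\iint_{A\times B}\frac{dx\,dy}{(x-y)^2}\le C_1(1+M/t).$$

*Proof.* Normalize so that $\max_{\Omega_Y}|F|=|F(y_0)|=1$, and put $r=G/F$. We may assume that $r$ is not constant. For $|w|\le1$, let $n(w)$ be the number of solutions of $r(z)=w$ in $|z|<2$. Jensen's formula on $|z-y_0|\le6$ gives
$$n(w)\log2\le M-\log|G(y_0)-wF(y_0)| .$$
The mean of the last logarithm over the circle $|w|=\rho$ is at least $\log\rho$. So, for $e^{-t}\le\rho\le1$, the mean of $n(w)$ over that circle is at most $(M+t)/\log2$.

Let $u$ be $\log|r|$ truncated to the interval $[-5t/6,-2t/3]$. It is Lipschitz on $|z|\le2$. The change of variables $w=r(z)$ gives
$$\int_{|z|<2}|\nabla u|^2=\int_{e^{-5t/6}<|w|<e^{-2t/3}}\frac{n(w)}{|w|^2}\le\frac{2\pi t}{6}\cdot\frac{M+t}{\log2},$$
where both integrals are with respect to area.

By the $H^{1/2}$ trace inequality (Gagliardo 1957), the integral $\iint_{\Omega_Y^2}\{u(x)-u(y)\}^2(x-y)^{-2}\,dx\,dy$ is at most an absolute constant times $\int_{|z|<2}|\nabla u|^2$. Since $|u(x)-u(y)|=t/6$ on $A\times B$, the lemma follows. ∎

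*Proof of Theorem 1.* Take $J\ge1$ distinct change points, and disjoint closed intervals $I_1,\dots,I_J\subset\Omega_Y$ containing them in their interiors. By (1), for each $l$ there are vectors $f_l,g_l$ such that $\langle f_l,T^yg_l\rangle$ vanishes on a subset of $I_l$ of positive measure, but not on all of $I_l$. Define the continuous function $s$ on $\bigcup_lI_l$ by $s(y)=\langle f_l,T^yg_l\rangle$ for $y\in I_l$.

*Step 1: one approximant for all the intervals.* Choose $\delta>0$ so that the $\delta$-neighborhoods $I_l^\delta\subset\mathbb R$ are disjoint. Put
$$\chi_l(z)=\frac{\sqrt t}{\delta\sqrt\pi}\int_{I_l^\delta}e^{-t(z-x)^2/\delta^2}dx,\qquad G(z)=\sum_l\chi_l(z)\langle f_l,G_t(z)g_l\rangle .$$
The entire function $\chi_l$ is within $e^{-t}$ of $1$ on $I_l$, and within $e^{-t}$ of $0$ on the other intervals. Its modulus is at most $e^{49t/\delta^2}$ on $|z|\le7$. By Lemma 1(a), $|G/F_t-s|\le Ce^{-t}$ on $\bigcup_lI_l$.

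Partition this union into
$$A_t=\{|s|\le e^{-t}\},\qquad \Gamma_t=\{e^{-t}<|s|\le e^{-t/2}\},\qquad B_t=\{|s|>e^{-t/2}\}.$$
For large $t$, Lemma 2 applies with $M=tq(t)+Ct$, and gives
$$\iint_{A_t\times B_t}\frac{dx\,dy}{(x-y)^2}\le C_1q(t)+C. \tag{8}$$

*Step 2: the contribution of each change point.* The following logarithmic lower bound is familiar from nonlocal phase transitions (Alberti, Bouchitté, and Seppecher 1994).

By the Lebesgue density theorem and continuity, there is $h_0>0$ with the following property. For all large $t$ and all $h\le h_0$, each $I_l$ contains an interval of length $h$ that is at least half filled by $A_t$, and another that lies in $B_t$. Sliding one to the other, we find an interval of length $h$ that is exactly half filled by $A_t$. If $h\ge4|\Gamma_t|$, then $B_t$ fills at least a quarter of it.

Let $\Lambda(h)$ be the area of $\{(x,y)\in A_t\times B_t:|x-y|\le h\}$. We have shown that $\Lambda(h)\ge Jh^2/8$ for $4|\Gamma_t|\le h\le h_0$. Hence
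$$\iint_{A_t\times B_t}\frac{dx\,dy}{(x-y)^2}=\int_0^\infty\frac{2\Lambda(h)}{h^3}\,dh\ge\frac J4\log\frac{h_0}{4|\Gamma_t|}.$$
Together with (8), this shows that $|\Gamma_t|>0$ and
$$J\log(1/|\Gamma_t|)\le4C_1q(t)+C. \tag{9}$$

*Step 3: averaging over the levels.* A given point belongs to $\Gamma_{e^x}$ only for $x$ in an interval of length at most $\log2$. Therefore $\int_K^{2K}|\Gamma_{e^x}|\,dx\le2$. Average (9) over $x=\log t\in[K,2K]$, and apply Jensen's inequality and Lemma 1(c). We obtain
$$J\log(K/2)\le4C_1\{52\tau+o(1)\}\log K+C .$$
Letting $K\to\infty$ gives $J\le208\,C_1\tau$. ∎

### A.4. Proof of Theorem 2

Under (G), define a norm on polynomials by
$$\Big\|\sum_dc_dy^d\Big\|_*=\sum_d|c_d|\,d!\,(2\gamma)^{-d}.$$
The next lemma constructs the basic component of our models, which we call a *switch*.

**Lemma 3.** There is a continuous function $\psi:\mathbb R\to[0,2]$, positive exactly on $(0,1)$, with the following property. For every bounded interval $(a,b)$, there are a scalar $\xi$ and $\ell^2$-valued elements $\Xi^y$, $y\in\Omega_Y$, jointly centered Gaussian, such that:

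(a) The covariance operator of $\Xi^y$ is injective and has uniformly bounded trace. Moreover, $E(\xi\mid\Xi^y)=\langle\beta^y,\Xi^y\rangle$ with $\sup_y\|\beta^y\|<\infty$.

(b) $\operatorname{var}(\xi\mid\Xi^y)=\psi\{(y-a)/(b-a)\}$.

(c) For $t\ge t_0$, one can delete at most $C_2\nu(t)$ coordinates of $\Xi^y$ so that the rest have total variance at most $Ce^{-t}$ for every $y$. Here $t_0$ depends only on the kernel.

(d) The entries of the covariance matrix of $(\xi,\Xi^y)$ are polynomials in $y$. Under (P), their degrees are at most $m$. Under (G), the sum of their norms $\|\cdot\|_*$ is finite.

*Proof.* All estimates below are uniform in $y\in\Omega_Y$, with constants that may depend on $(a,b)$.

*Step 1: construction.* Put $\ell=b-a$ and, for $k\ge1$,
$$a_k=a+\frac{\ell}{k+2},\qquad b_k=b-\frac{\ell}{k+2},\qquad m_k=\begin{cases}\lfloor m/2\rfloor&\text{under (P)},\\ \lceil2^k/k\rceil&\text{under (G)}.\end{cases}$$
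Fix $\vartheta\in[1,2]$. *Block* $k$ is the list of the numbers $u=\vartheta2^j$, for integers $|j|\le\lceil2\log_2(k+3)\rceil+3$, each repeated $2^{k+4}$ times. Cut it into groups of $m_k$ terms, the last group possibly shorter. Number the groups of all the blocks consecutively by $n=1,2,\dots$.

For group $n$, lying in block $k$, define
$$P_n(y)=\prod_u\frac{u(b_k-y)+(y-a_k)}{1+u},\qquad Q_n(y)=\prod_u\frac{u(b_k-y)-(y-a_k)}{1+u},$$
where the products run over the group. With independent standard normal variables $\varepsilon_0,\varepsilon_1,\dots$, put
$$\zeta_n=P_n(y)\varepsilon_n-Q_n(y)\varepsilon_{n-1},\qquad \sigma_n=\exp(-2^{k+1}).$$
We first study the pair formed by $\varepsilon_0$ and $(\sigma_n\zeta_n)_{n\ge1}$.

*Step 2: contraction.* Fix $y$. Let $n_*\in\{0,1,\dots,\infty\}$ be the number of groups whose block satisfies $y\notin(a_k,b_k)$. These intervals increase to $(a,b)$, so $n_*<\infty$ exactly when $y\in(a,b)$. Comparing the signs of $b_k-y$ and $y-a_k$ shows that
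$$|P_n|\le|Q_n|\ \text{ for }n\le n_*,\qquad |Q_n|\le|P_n|\ \text{ for }n>n_* .$$
Let $d_n$ be the larger of the two moduli, and let $\rho_n\le1$ be the ratio of the smaller to the larger. With $x_k=|y-a_k|/|b_k-y|$,
$$d_n=\prod_u\frac{u|b_k-y|+|y-a_k|}{1+u},\qquad \rho_n=\prod_u\frac{|u-x_k|}{u+x_k},$$
where $\rho_n=1$ if $x_k=\infty$. Each factor of $d_n$ lies between $1/(Ck^2)$ and $C$. Hence
$$|\log d_n|\le Cm_k\log(k+1)=o(2^k). \tag{10}$$

Call block $k$ *bad* if $y$ is within $\ell/\{2(k+3)^2\}$ of $a_k$ or $b_k$. These neighborhoods are disjoint, so at most one block is bad. In any other block, both $x_k$ and $1/x_k$ are at most $3(k+3)^2$. Such a block contains a number $u$ with $u\le x_k\le2u$, and each of its $2^{k+4}$ copies contributes a factor of at most $1/3$.

Put $\pi_n=\rho_1\cdots\rho_n$ and $\pi_0=1$. Since one of the blocks $k-1$ and $k-2$ is not bad,
$$\pi_{n-1}\le3^{-2^{k+2}}\qquad\text{for $n$ in block }k\ge3. \tag{11}$$

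*Step 3: regression.* We show that $E(\varepsilon_0\mid\zeta_1,\zeta_2,\dots)=\sum_nc_n\zeta_n$, where
$$d_n|c_n|\le(n+1)\sum_{j\ge n-1}\pi_j. \tag{12}$$

If $n_*=\infty$, iterate the identity $\varepsilon_{n-1}=(P_n/Q_n)\varepsilon_n-\zeta_n/Q_n$. Since $\pi_n\to0$, we get $\varepsilon_0=\sum_nc_n\zeta_n$ with $d_n|c_n|=\pi_{n-1}$. The residual variance is zero.

If $n_*<\infty$, let $v=(v_j)_{j\ge0}$ solve $P_nv_n=Q_nv_{n-1}$ with $v_{n_*}=1$, the recursion being run away from $n_*$ in both directions. Then $|v_j|\le1$ and $|v_0|=\pi_{n_*}$. For $j\ge n_*$ we have $|v_0v_j|=\pi_j$. The argument for (11) shows that $v_j$ also satisfies that bound for all large $j$, which justifies the rearrangements below.

The variable $W=v_0\|v\|^{-2}\sum_jv_j\varepsilon_j$ is orthogonal to every $\zeta_n$. Write $\varepsilon_0-W=\sum_j\alpha_j\varepsilon_j$. Then $\sum_j\alpha_jv_j=0$, and so
$$\varepsilon_0-W=\sum_j\alpha_j(\varepsilon_j-v_j\varepsilon_{n_*}).$$
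By the same iteration as before, $\varepsilon_j-v_j\varepsilon_{n_*}$ is a combination of the $\zeta_n$ with $\min(j,n_*)<n\le\max(j,n_*)$. The coefficient of $\zeta_n$ has modulus at most $1/d_n$. When $j=0$, it has modulus $\pi_{n-1}/d_n$.

Collecting terms gives $\varepsilon_0-W=\sum_nc_n\zeta_n$, with
$$d_n|c_n|\le\pi_{n-1}+n\pi_{n_*}\ \ (n\le n_*),\qquad d_n|c_n|\le\sum_{j\ge n}\pi_j\ \ (n>n_*).$$
This proves (12). The residual variance is
$$\operatorname{var}W=\pi_{n_*}^2/\|v\|^2. \tag{13}$$

The first $k$ blocks contain $e^{O(k)}$ groups. Since $3>e$, (10)–(12) give $|c_n|\le C\exp(-2^{k+2})$. Hence $\sum_n(c_n/\sigma_n)^2\le C$, which is the required bound on the regression vector.

*Step 4: injectivity.* Suppose $\sum_nh_n\zeta_n=0$, where $(h_n/\sigma_n)\in\ell^2$. Comparing coefficients gives $h_1Q_1=0$ and $h_nP_n=h_{n+1}Q_{n+1}$. By induction, $h_n=0$ for $n\le n_*$. For $n>n_*$, the sequence $d_n|h_n|$ is nondecreasing. It tends to zero by (10), so it vanishes as well.

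*Step 5: the residual variance.* The residual variance depends on $y$ only through $(y-a)/(b-a)$. By Step 3, it is the minimum of $E(\varepsilon_0-\sum_n\beta_n\sigma_n\zeta_n)^2$ over a fixed ball of vectors $\beta$. The series $\sum_n\sigma_n^2d_n^2$ converges uniformly, so these functions of $y$ are equicontinuous. Their minimum is therefore continuous.

The residual variance vanishes outside $(a,b)$. By (13), it can vanish inside $(a,b)$ only if $x_k=\vartheta2^j$ for some $k$ and $j$. For $\vartheta=1$, there are only countably many such points. Choose a second value $\vartheta'\in[1,2]$ for which none of these points is exceptional; this excludes only countably many values.

Take independent copies of the construction for these two values, and set
$$\xi=\varepsilon_0+\varepsilon_0',\qquad \Xi^y=(\sigma_n\zeta_n,\ \sigma_n\zeta_n')_{n\ge1}.$$
The two residual variances add, so (a) and (b) hold.

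*Step 6: size.* Delete the blocks $k\le K=\lceil\log_2t\rceil$. By (10), the remaining variance is at most $C\exp(-2^K)\le Ce^{-t}$. The number of deleted coordinates is at most an absolute constant times
$$\sum_{k\le K}\{1+2^k\log(k+1)/m_k\}.$$
For large $t$, this sum is of order $2^K(\log K)/m$ under (P), and $K^2\log K$ under (G). This proves (c).

The nonconstant covariances in each copy are
$$-\sigma_1Q_1,\qquad \sigma_n^2(P_n^2+Q_n^2),\qquad -\sigma_n\sigma_{n+1}P_nQ_{n+1}.$$
Under (P), their degrees are at most $m$. Under (G), for $n$ in block $k$, each is a scalar of modulus at most $\exp(-4\cdot2^k)$ times a polynomial. This polynomial has degree $d\le\{3+o(1)\}2^k/k$, and the sum of the moduli of its coefficients is $\exp\{O(2^k/k)\}$. Since $\log d!\le\{3\log2+o(1)\}2^k$, the covariance has norm $\|\cdot\|_*$ at most $C\exp(-2^k)$. Summing over $n$ proves (d). ∎

Let $\Sigma_{YY}=E\{\kappa_Y(\cdot,Y)\otimes\kappa_Y(\cdot,Y)\}$. The next lemma converts (d) into membership in $\mathcal H_Y$, with some additional smoothness.

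**Lemma 4.** Under (G), for every polynomial $P$,
$$\big\|\Sigma_{YY}^{-1/8}\big(e^{-\gamma y^2}P\big)\big\|_{\mathcal H_Y}\le C\|P\|_* .$$

*Proof.* Let $(\mu_j,\varphi_j)$ be the eigenpairs of the injective operator $\Sigma_{YY}$, with $\varphi_j$ orthonormal in $\mathcal H_Y$. The basis $(e_d)$ gives
$$\mu_{j+1}\le\sum_{d\ge j}(2\gamma)^d/d!. \tag{14}$$
The $\varphi_j$ are uniformly bounded and uniformly Lipschitz, and $E\varphi_j^2(Y)=\mu_j$. Hence $\sup_{\Omega_Y}|\varphi_j|\le C\mu_j^{1/3}$. By (4) with $L=4$, we get $|\varphi_j(z)|\le C\mu_j^{1/4}$ for $|z|\le1$.

The inner product $\langle y^de^{-\gamma y^2},\varphi_j\rangle$ equals $d!(2\gamma)^{-d}$ times the $d$th Taylor coefficient of $e^{\gamma z^2}\varphi_j(z)$. Cauchy's estimate therefore gives
$$|\langle e^{-\gamma y^2}P,\varphi_j\rangle|\le C\mu_j^{1/4}\|P\|_* .$$
The lemma follows, since $\sum_j\mu_j^{1/4}<\infty$ by (14). ∎

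*Proof of Theorem 2.* We may assume $\omega(t)\le t$.

*Step 1: assembly.* For each pair $i<j<p$, write every component of $U_{ij}$ as $(a_l,b_l)\cap\Omega_Y$, and attach a switch $(\xi_l,\Xi_l^y)$ to it. Here $l=1,2,\dots$ enumerates the switches of all the pairs. Put $Z_{ij}=\sum_lw_l\xi_l$, summed over the switches of the pair, with weights $w_l>0$. For the pairs $(i,p)$, let $Z_{ip}$ be standard normal and use no switch. In part (i), do the same for every pair with $U_{ij}=\Omega_Y$, so that at most $2J$ switches are used.

We specify $X$ by its coordinates in orthonormal bases.

- For each pair $i<j$, node $i$ receives the coordinate $Z_{ij}+\eta_{ij}$, and node $j$ receives $Z_{ij}+\eta_{ji}$, where the $\eta$'s are standard normal.
- Node $p$ receives all the coordinates of $s_l\Xi_l^Y$, for every $l$, with scales $s_l>0$.
- Every node receives further normal coordinates with variances $\exp(-e^a)$, $a\ge1$.

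All the switches and other normal variables are mutually independent and independent of $Y$. Under (G), we finally multiply $X$ by $e^{-\gamma Y^2/2}$. This changes neither the graph nor the partial correlations, and it multiplies $R^y$ by a bounded factor.

*Step 2: scales and weights.* Let $t_l\ge0$ be numbers to be fixed in Step 4. Choose $s_l$ so small that the total variance of $s_l\Xi_l^y$ is at most $2^{-l-1}e^{-t_l}$. Require also that its remaining variance in Lemma 3(c) is at most $2^{-l-1}e^{-t}$. Then choose the $w_l$ so that
$$\sum_lw_l^2\big(1+s_l^{-2}\sup_y\|\beta_l^y\|^2\big)<\infty .$$
Under (G), take the $s_l$ and $w_l$ small enough that the norms $\|\cdot\|_*$ of all the polynomial covariance entries are summable. This is possible by Lemma 3(d).

*Step 3: regularity and the graph.* The trace of $\Sigma^y$ is uniformly bounded. Injectivity follows from the independent noises $\eta_{ij}$ and Lemma 3(a). Assumption 2 follows from Lemma 3(d) and Lemma 4.

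Given $Y=y$, the parts belonging to different pairs are independent, so $R^y$ is a direct sum over the pairs. Put $v=\operatorname{var}Z_{ij}$. The part belonging to $(i,j)$ has the entry $v/(1+v)^2$ between its two scalar coordinates. Between either of them and the switches, it has the vector $(1+v)^{-1}(w_l\beta_l^y/s_l)_l$. Thus Assumption 3 holds.

The partial covariance operators are also direct sums over the pairs. The variable $Z_{ip}$ makes $(i,p)$ an edge for every $y$. For $i<j<p$, only the part belonging to $(i,j)$ has coordinates in both nodes. Given the other nodes, its two scalar coordinates have covariance
$$f_{ij}(y)=\operatorname{var}(Z_{ij}\mid X_p,Y=y)$$
and variances $1+f_{ij}(y)$. When $Z_{ij}$ is built from switches,
$$f_{ij}(y)=\sum_lw_l^2\,\psi\Big(\frac{y-a_l}{b_l-a_l}\Big).$$
Otherwise $f_{ij}=1$. In both cases $f_{ij}$ is positive exactly on $U_{ij}$, so the model realizes the given sets. The partial correlation operator has norm $f_{ij}/(1+f_{ij})$.

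*Step 4: eigenvalues.* For each switch with $t_l\le t$, delete the coordinates specified in Lemma 3(c). Delete also the $p(p-1)$ scalar coordinates and the first $O(\log t)$ of the further coordinates. The remaining total variance is at most $e^{-t}$. By the min–max principle,
$$N(t)\le C_2\,\nu(t)\,\#\{l:t_l\le t\}+o\{\nu(t)\}.$$
For (i), take all $t_l=0$, which gives $\tau\le2C_2J$. For (ii), let $t_l$ increase so quickly that $\#\{l:t_l\le t\}=o\{\omega(t)\}$.

*Step 5: prescribed strength.* Extend $\phi=\varrho_{ij}/(1-\varrho_{ij})$ to a nonnegative continuous function on $\mathbb R$ with compact support. Convolve $\max(\phi-\delta/4,0)$ with a sufficiently narrow, normalized copy of $\psi$, and replace the convolution by a fine Riemann sum.

The result is a finite positive combination of translates of that copy, within $3\delta/4$ of $\phi$. Each translate is positive only where $\phi$ is positive. Include the corresponding finitely many switches in Step 1, with their prescribed weights. Choose the other weights so small that they add at most $\delta/4$ to $f_{ij}$. Since $x\mapsto x/(1+x)$ is 1-Lipschitz on $[0,\infty)$, part (iii) follows. ∎

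Under (G), Lemma 4 also shows that these models satisfy Assumption 6 of Lee et al. (2023), with exponent $1/8$. Their eigenvalues decay faster than any power, so (3) gives the tail condition in Assumption 7 of that article, after rescaling $X$. Its Assumption 8 follows from our Assumption 3 and Proposition 1.

### A.5. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For the sequence $\lambda_a^*(c)$, the ratio $N(t)/\nu(t)$ tends to $1/c$ under (P), and to $2/c^2$ under (G). Apply Theorem 1 with $c$ large. For the converse, apply Theorem 2(i) with $p=3$ and $U_{12}=(0,1]$, and take $c$ small. ∎

*Proof of Corollary 2.* For (i), the argument for (14) shows that each node has $O(t)$ eigenvalues above $e^{-t}$. Since $\Sigma$ is at most $p$ times its block diagonal part, $N(t)=O(t)$. Hence $\tau=0$.

For (ii), take the model of Theorem 2(ii) with $\omega(t)=t$, and give the further coordinates variances $a^{-2}$ instead. The model remains regular. The eigenvalues of each pooled block $\Sigma_{ii}$ are now of exact order $a^{-2}$, as are those of Brownian motion. Hence there is a bounded, boundedly invertible operator $L_i$ such that $L_i\Sigma_{ii}L_i^*$ is the Brownian covariance operator.

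Replace $X_i$ by $L_iX_i$. This preserves the graph and replaces $R^y_{ij}$ by $(L_i^*)^{-1}R_{ij}^yL_j^{-1}$, so the model is still regular. ∎

### A.6. Proof of Theorem 3

Let $d=\lceil\log n\rceil$, and let $\phi(y)$ be the vector of orthonormal polynomials of degree at most $d$ for the law of $Y$. Comparison with the Legendre polynomials gives $\sup_y|\phi(y)|\le Cd$. The sample Gram matrix $\hat G$ therefore satisfies $E\|\hat G-I\|_{\rm HS}^2\le Cd^4/n\to0$. When it is invertible,
$$\hat\Sigma^y=n^{-1}\sum_k\phi(y)^\top\hat G^{-1}\phi(Y^k)\,X^k\otimes X^k .$$

By (2), $\Sigma^y$ is uniformly within $C/n$ of its Taylor polynomial of degree $d$, and the fit reproduces that polynomial. The remainder thus contributes $O_P(d^2/n)$.

The errors $H_k=X^k\otimes X^k-\Sigma^{Y^k}$ are conditionally centered, and $E(\|H_k\|_{\rm HS}^2\mid Y^k)\le C$. Hence $n^{-1}\sum_k\phi(Y^k)\otimes H_k$ has Hilbert–Schmidt norm $O_P(\sqrt{d/n})$. Altogether,
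$$\sup_y\|\hat\Sigma^y-\Sigma^y\|=O_P(d^{3/2}n^{-1/2})=o_P(\epsilon_n).$$
The same bound holds for the block diagonal parts. By Proposition 2, $\sup_y\|\hat T^y-T^y\|\le C\epsilon_n$ with probability tending to one.

On this event, for large $n$, no false edge is selected. An edge can be missed only where $0<\|T_{ij}^y\|\le2\epsilon_n\log n$, and the measure of this set tends to zero. ∎

## References

Alberti, G., Bouchitté, G., and Seppecher, P. (1994), "Un résultat de perturbations singulières avec la norme $H^{1/2}$," *Comptes Rendus de l'Académie des Sciences, Série I*, 319, 333–338.

Boeken, P., Forré, P., and Mooij, J. M. (2024), "Are Bayesian Networks Typically Faithful?" arXiv:2410.16004.

Brockwell, P. J., and Davis, R. A. (1991), *Time Series: Theory and Methods*, New York: Springer.

Gagliardo, E. (1957), "Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili," *Rendiconti del Seminario Matematico della Università di Padova*, 27, 284–305.

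Gonchar, A. A. (1967), "Estimates of the Growth of Rational Functions and Some of Their Applications," *Mathematics of the USSR-Sbornik*, 1, 445–456.

Gonchar, A. A. (1969), "Zolotarev Problems Connected With Rational Functions," *Mathematics of the USSR-Sbornik*, 7, 623–635.

Gonchar, A. A. (1971), "Quasianalytic Classes of Functions Connected With Best Approximations by Rational Functions" (in Russian), *Izvestiya Akademii Nauk Armyanskoi SSR, Matematika*, 6, 148–159.

Hoff, P. D., and Niu, X. (2012), "A Covariance Regression Model," *Statistica Sinica*, 22, 729–753.

Lee, K.-Y., Ji, D., Li, L., Constable, T., and Zhao, H. (2023), "Conditional Functional Graphical Models," *Journal of the American Statistical Association*, 118, 257–271.

Mapelli, A., Carini, L., Ieva, F., and Sommariva, S. (2026), "A Neighbour Selection Approach for Identifying Differential Networks in Conditional Functional Graphical Models," arXiv:2601.02292.

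Meek, C. (1995), "Strong Completeness and Faithfulness in Bayesian Networks," in *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418.

Newman, D. J. (1964), "Rational Approximation to $|x|$," *Michigan Mathematical Journal*, 11, 11–14.

Spirtes, P., Glymour, C., and Scheines, R. (1993), *Causation, Prediction, and Search*, New York: Springer.

Steinwart, I., Hush, D., and Scovel, C. (2006), "An Explicit Description of the Reproducing Kernel Hilbert Spaces of Gaussian RBF Kernels," *IEEE Transactions on Information Theory*, 52, 4635–4643.

Waghmare, K. G., Masak, T., and Panaretos, V. M. (2023), "The Functional Graphical Lasso," arXiv:2306.02347.

Zhang, J., Xu, S., Lee, K.-Y., Zwang, T. J., Holbrook, A. J., and Li, L. (2026), "Conditional Graphical Modeling of Multivariate Cox Processes," arXiv:2612.26877.
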